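# Explicit Diffusion Samplers: The Cost of Acceleration without Hidden Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Runge–Kutta samplers accelerate diffusion models by evaluating the score at a point correlated with the noise of the same step. As a result, their transitions have no closed-form density. We ask what acceleration costs when each transition must be specified before it is drawn, as in DDPM. For such *explicit* samplers and boundedly supported targets in $\mathbb R^d$, we show that the minimax KL divergence between the true and generated trajectories after $N=d^a$ score evaluations is, up to logarithmic factors,
$$d\prod_{j\ge0}\min\{1,\;d^j/N\}.$$
A sampler with Gaussian transitions reaches error $\varepsilon^2$ with $\widetilde O(d/\varepsilon)$ evaluations, improving on the $\widetilde O(d^{3/2}/\varepsilon)$ guarantee of the stochastic Runge–Kutta method. On the other hand, no explicit sampler achieves complexity $\mathrm{poly}(d)\,\mathrm{polylog}(1/\varepsilon)$. The lower bound holds whatever the network is trained to output, provided each evaluation returns $O(d\log d)$ bits.

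## 1 Introduction

Diffusion models generate data by reversing a process that gradually adds noise (Sohl-Dickstein et al., 2015; Ho et al., 2020). The reversal repeatedly calls a network that estimates the score function. The number of these calls is the usual measure of a sampler's cost.

### 1.1 Diffusion model overview

A stochastic sampler produces a whole trajectory, of which the generated sample is the last point. The KL divergence between the true reverse trajectory and the generated one plays three roles:

1. It bounds the error of the output, and it is the quantity that Girsanov arguments control (Chen et al., 2023; Benton et al., 2024).
2. It is the amount by which the negative evidence lower bound exceeds the entropy of the early-stopped data.
3. It controls the error of classifier guidance (Akhtar et al., 2026).

DDPM has the further property that the law of each step is known before the step is drawn. The likelihood of its trajectory, which is needed for variational bounds, importance weights and coding, therefore costs no additional evaluations.

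### 1.2 Accelerating the trajectory

With $K$ steps, DDPM has trajectory error of order $d/K$. Wu, Chen and Wei (2024) obtain $\widetilde O(d^3/K^2)$ for large $K$. Their derivation first reaches a Gaussian update involving the Jacobian of the score, which they set aside as too expensive. They replace it by one evaluation at a randomly perturbed point, and reuse the perturbation in the noise of the step.

This substitution turns the transition into a continuous mixture, which is accurate only after the perturbation is averaged out. Given the query, the step has only about a quarter of the correct variance. The acceleration thus relies on randomness that stays hidden, which raises a question:

> *Is hidden randomness necessary? How many score evaluations does an accurate trajectory cost if every transition must be specified before it is drawn?*

### 1.3 Our contributions

We determine this cost up to logarithmic factors at every inverse-polynomial accuracy. For trajectory error $\varepsilon^2$ it equals
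$$\min_{n\ge0}\ d^{n/2}\,(d/\varepsilon^2)^{1/(n+1)}=\min\Big\{\frac d{\varepsilon^2},\ \frac d\varepsilon,\ \frac{d^{4/3}}{\varepsilon^{2/3}},\ \frac{d^{7/4}}{\varepsilon^{1/2}},\ \dots\Big\}.\tag{1}$$

At moderate accuracy, hidden randomness is not needed to reach the guarantee of Wu, Chen and Wei. The Jacobian update can be run with $O(\log d)$ evaluations per step on average, and it then improves their bound by a factor $\sqrt d$.

At high accuracy, hidden randomness is indispensable. The cost (1) exceeds any fixed power of $d$ once $\varepsilon$ is a small enough power of $1/d$, while rejection sampling still costs $\widetilde O(d)$.

| Sampler | Explicit | Evaluations | Reference |
|---|---|---|---|
| DDPM | yes | $\widetilde O(d/\varepsilon^2)$ | Benton et al. (2024) |
| Full covariance matching | yes | $O(d^{5/2}/\varepsilon)$ | Akhtar et al. (2026) |
| Stochastic Runge–Kutta | no | $\widetilde O(d^{3/2}/\varepsilon)$, small $\varepsilon$ | Wu, Chen and Wei (2024) |
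| Rejection sampling | no | $d\,\mathrm{polylog}(d/\varepsilon)$ | Chen et al. (2026a) |
| Algorithm 1 | yes | $\widetilde O(d/\varepsilon)$ | This work |
| Best explicit sampler | yes | $\widetilde\Theta$ of (1) | This work |

*Table 1. Cost of trajectory error $\varepsilon^2$ with sufficiently accurate scores. The second row charges $d$ evaluations for forming each covariance matrix.*

### 1.4 Other related works

**Trajectory error.** The closest work besides Wu, Chen and Wei (2024) is Akhtar et al. (2026). They prove an $O(d^3/K^2)$ bound for Gaussian transitions with the exact covariance. Their Lanczos implementation avoids forming that matrix, but its queries depend on the noise of the step. Li et al. (2024) used a randomly perturbed query earlier. Chen et al. (2023) show that the rate $d/K$ is tight for the standard discretization.

**Output error.** If only the output matters, $d\,\mathrm{polylog}(d/\varepsilon)$ evaluations suffice (Chen et al., 2026a). With more accurate scores, the dimension dependence drops to $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026). Filling in a Brownian bridge turns an output into an equally accurate trajectory, but the resulting sampler is not explicit. The lower bounds in these works are at most linear in $d$.

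**Techniques.** We use the stochastic localization form of the reverse process (Eldan, 2013; Montanari, 2023). Reusing a Hessian for about $d$ steps comes from optimization (Doikov et al., 2023). Algorithm 1 combines randomized low-rank approximation (Halko et al., 2011) with the concavity of Schur complements (Anderson and Trapp, 1975). Lemma 3 adapts the multiplicative-weights method of Hardt and Rothblum (2010). The lower bound reruns an algorithm from a saved state, as in the forking lemma of Pointcheval and Stern (2000).

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a symmetric tensor $A$, $A[v_1,\dots,v_j]$ is its contraction with $j$ vectors, and $\|A\|$ is the supremum of its full contractions with unit vectors.

Throughout, $d$ is large, while the early stopping time $\delta$ and all exponents are fixed. Implicit constants may depend on these fixed quantities, and tildes hide powers of $\log d$. A quantity is *negligible* if it can be made smaller than any prescribed power of $1/d$ by choosing the accuracy exponents large enough.

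## 2 Algorithm: explicit samplers with lazy derivatives

### 2.1 Background: the reverse process as a filter

Let $X_s$ be the Ornstein–Uhlenbeck forward process started at $\theta\sim q_0$, and set $\lambda_s=e^{-s}$ and $\sigma_s^2=1-e^{-2s}$. Change variables to $t=\lambda_s^2/\sigma_s^2$ and $Z_t=\lambda_sX_s/\sigma_s^2$. The reverse process, run from $s=\infty$ to $s=\delta$, becomes
$$Z_t=t\theta+W_t,\qquad 0\le t\le\Lambda:=(e^{2\delta}-1)^{-1},$$
where $W$ is a Brownian motion independent of $\theta$. Denote the law of $Z$ by $Q$.

The posterior of $\theta$ given $Z_t=z$ is proportional to $e^{\langle z,\theta\rangle-t|\theta|^2/2}q_0(d\theta)$. Its mean $m(t,z)$ satisfies $\nabla\log q_s(x)=(\lambda_sm(t,z)-x)/\sigma_s^2$, where $q_s$ is the density of $X_s$. A score evaluation is therefore an evaluation of an estimate $\widehat m$ of $m$.

Let $\pi_t$, $m_t$ and $C_t$ be the posterior, its mean and its covariance at $(t,Z_t)$. Then $C_t=\nabla m(t,Z_t)$, and for a Brownian motion $B$,
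$$dZ_t=m_t\,dt+dB_t,\qquad dm_t=C_t\,dB_t.\tag{2}$$

### 2.2 Explicit samplers

**Definition 1.** An *explicit sampler with budget $N$* has a random seed $\omega$ and observes a path as it unfolds. It makes at most $N$ queries and outputs a drift $u_t$. The decision to query, the argument of the query, and $u_t$ are measurable functions of $\omega$, the path so far and the answers so far. Samples are generated by $d\widehat Z_t=u_t\,dt+dB_t$, with $B$ independent of $\omega$. The *error* of the sampler is
$$\mathcal E=\frac12\,\mathbb E\int_0^\Lambda|u_t-m_t|^2\,dt,\tag{3}$$
where the rule is applied to a true path $Z\sim Q$.

Memory and computation are unrestricted, and queries may be made at any point and any noise level. For bounded drifts, Girsanov's theorem gives $\mathcal E=\mathbb E_\omega\mathsf{KL}(Q\,\|\,\widehat Q_\omega)$, where $\widehat Q_\omega$ is the law of $\widehat Z$ given the seed.

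**Discrete-time samplers are included.** Suppose that at time $t_k$ a sampler makes its queries, specifies an arbitrary law $P_k$, and draws the next iterate from $P_k$ with fresh randomness. Join the iterates by Brownian bridges. With $\phi_s$ the density of $\mathcal N(0,sI)$, the resulting path has drift
$$u_t=\nabla_z\log\int\frac{\phi_{t_{k+1}-t}(x-z)}{\phi_{t_{k+1}-t_k}(x-Z_{t_k})}\,P_k(dx)\,\Big|_{z=Z_t}.$$
Apply the entropy formula for changes of drift on $[t_k,t]$ and let $t\uparrow t_{k+1}$. Since $Q$ also has Brownian bridges, (3) equals the KL divergence between the joint laws of the iterates, averaged over the seed. This joint divergence is the one that Wu, Chen and Wei bound.

### 2.3 A multiscale Jacobian method

Let $h=\Lambda/K$ and $t_k=kh$.

**Prelude: DDPM.** Taking $u_t=m_{t_k}$ on $[t_k,t_{k+1})$ gives $\mathcal E\le hd/2$ when $|\theta|\le\sqrt d$, because $m_t$ is a martingale bounded by $\sqrt d$.

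**Our algorithm.** The Jacobian update requires $C_{t_k}$, which costs $d$ evaluations to form. We split this matrix into pieces of increasing rank and refresh the expensive pieces less often.

Let $\ell_*=\lceil\log_2d\rceil$. For $1\le\ell<\ell_*$, draw a standard Gaussian matrix $\Omega_\ell\in\mathbb R^{d\times2^\ell}$ from the seed and define
$$F_\ell(C)=C\Omega_\ell\,(\Omega_\ell^\top C\Omega_\ell+I)^{-1}\Omega_\ell^\top C.$$
Set $F_0(C)=0$ and $F_{\ell_*}(C)=C$. Computing $F_\ell(C_t)$ takes at most $2^\ell$ products $C_tv$, and each product is a finite difference of scores (Lemma 1).

> **Algorithm 1.** Set $\widehat Z_0=0$. For $k=0,\dots,K-1$:
>
> 1. Estimate $m_{t_k}$ and project it onto the ball of radius $\sqrt d$ to get $\widehat m_k$.
> 2. For each $1\le\ell\le\ell_*$ such that $2^\ell$ divides $k$, recompute $\Gamma_\ell=(F_\ell-F_{\ell-1})(C_{t_k})$.
> 3. Let $\widehat C_k$ be the Frobenius projection of $\sum_\ell\Gamma_\ell$ onto $\{0\preceq C\preceq dI\}$.
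> 4. Draw $\widehat Z_{t_{k+1}}\sim\mathcal N\big(\widehat Z_{t_k}+h\widehat m_k,\ hI+h^2\widehat C_k+\tfrac13h^3\widehat C_k^2\big)$.

**Rationale for higher orders.** The $j$-th derivative of $m$ costs $d^j$ evaluations, so a budget of $N$ allows one refresh every $d^j/N$ time units. Between refreshes it can be propagated using the next derivative. By the Itô isometry, each level multiplies the squared error by its refresh period. This suggests the rates
$$\rho_n(N)=d\prod_{j=0}^n\frac{d^j}N,\qquad \rho(N)=\min_{n\ge0}\rho_n(N)=d\prod_{j\ge0}\min\Big\{1,\frac{d^j}N\Big\}.$$

## 3 Theoretical guarantees

**Assumption 1 (bounded support).** The target $q_0$ is supported in $\{|\theta|\le\sqrt d\}$.

**Assumption 2 (score estimation error).** For a sufficiently large constant $b$ and all $0<t\le\Lambda$, we have $\mathbb E|\widehat m(t,Z_t)-m(t,Z_t)|^2\le d^{-b}$.

No smoothness is required of $q_0$ or $\widehat m$. The constant $b$ depends on the exponents in the statements below.

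**Theorem 1 (upper bounds).** *Fix $a>0$, let $K\le d^a$, and suppose Assumptions 1 and 2 hold.*

1. *If $K\ge d$, Algorithm 1 makes $O(K\log d)$ evaluations and has $\mathcal E\lesssim d^2\log^3d/K^2$.*
2. *If $K\ge d^{n+\eta}$ for a fixed integer $n\ge2$ and a fixed $\eta>0$, some explicit sampler makes $\widetilde O(K)$ evaluations and has $\mathcal E\lesssim\rho_n(K)$.*

**Theorem 2 (lower bound).** *Fix $a>0$ and let $1\le N\le d^a$. Consider any oracle whose answer is a function of the target and the query, encoded in $O(d\log d)$ bits. For every explicit sampler with budget $N$, some target satisfying Assumption 1 has $\mathcal E=\widetilde\Omega(\rho(N))$.*

**Remark 1.** Rounding each coordinate of $m$ to a multiple of $d^{-b-1}$ gives such an oracle, and it meets Assumption 2 even pointwise. Theorem 2 also covers Jacobian–vector products, learned diagonal covariances and distilled networks. Up to logarithms, no output of this size is more useful than the score.

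**Corollary 1.** *Under Assumptions 1 and 2, the following hold for explicit samplers.*

1. *For every fixed $a>0$ and $N=\lceil d^a\rceil$, the minimax error is $\widetilde\Theta(\rho(N))$.*
2. *For every fixed $c\ge0$ and $\varepsilon=d^{-c}$, the least budget guaranteeing $\mathcal E\le\varepsilon^2$ is given by (1), up to logarithmic factors.*

In particular, Algorithm 1 is optimal up to logarithms for $1/d\le\varepsilon\le1$. By the AM–GM inequality, (1) is at least $d^{\sqrt{2+4c}-1/2}$. This exponent is unbounded in $c$, which rules out complexity $\mathrm{poly}(d)\,\mathrm{polylog}(1/\varepsilon)$.

## 4 Analysis

Steps 1–3 prove Theorem 1, Steps 4–5 concern Theorem 2, and Step 6 proves Corollary 1. Deferred proofs are in the appendices. Unless stated otherwise, the path has law $Q$.

**Step 1: computing posterior moments.**

**Lemma 1.** *Fix $J\ge1$ and let $\xi$ be any fixed power of $1/d$. Let $0\le j\le J$, and let $v_1,\dots,v_j$ have norm at most $d$ and be determined by the path up to $t_k$ and the part of the seed used so far. If $b$ is large enough, then $2^j$ evaluations determine*
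$$\mathbb E_{\pi_{t_k}}\big[\theta\,\langle v_1,\theta\rangle\cdots\langle v_j,\theta\rangle\big]$$
*within distance $\xi$, except with probability $\xi$.*

Call this operation a *probe*. Our samplers make polynomially many probes and project their estimates onto polynomially bounded sets. Replacing each failed probe by its exact value therefore changes the bounds below negligibly. From now on we assume that every probe is accurate to within $\xi$.

**Step 2: tracking the covariance.** Write $G_\ell(C)=C-F_\ell(C)$. The next lemma shows that the expensive pieces of $C_t$ vary slowly, for every target.

**Lemma 2.** *For $0\le\ell\le\ell_*$ and deterministic times $s_0\le\dots\le s_p$ in $[0,\Lambda]$ with $p\le2K$,*
$$\sum_{i<p}\mathbb E\|G_\ell(C_{s_{i+1}})-G_\ell(C_{s_i})\|_{\rm F}^2\lesssim2^{-\ell}d^2\log d.$$

The transition in Algorithm 1 is the endpoint law generated by the drift
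$$u_{t_k}=\widehat m_k,\qquad du_t=\widehat C_k(dZ_t-u_t\,dt).$$
By Girsanov's theorem and data processing, it suffices to bound (3) for this drift. From (2),
$$d(m_t-u_t)=(C_t-\widehat C_k)\,dB_t-\widehat C_k(m_t-u_t)\,dt.$$
Since $\widehat C_k\succeq0$, Itô's formula gives, up to a negligible term,
$$\mathcal E\le\frac h2\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\|C_t-\widehat C_k\|_{\rm F}^2\,dt.\tag{4}$$

Let $s_\ell(t)$ be the last time $\Gamma_\ell$ was refreshed. Probe errors affect $\Gamma_\ell$ negligibly, because the matrix inverted in $F_\ell$ dominates $I$. Up to these errors,
$$C_t-\sum_\ell\Gamma_\ell=\sum_{\ell=1}^{\ell_*}\big[(G_{\ell-1}-G_\ell)(C_t)-(G_{\ell-1}-G_\ell)(C_{s_\ell(t)})\big].$$
Fix $\ell$ and an offset $\tau<2^\ell h$. Apply Lemma 2 to the refresh times together with their translates by $\tau$, and then integrate over $\tau$. The $\ell$-th summand has integrated mean square $O(hd^2\log d)$. Projection does not increase the error, so Cauchy–Schwarz and (4) give $\mathcal E\lesssim h^2d^2\log^3d$.

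Each level costs $O(2^\ell)$ evaluations every $2^\ell$ steps. This proves Theorem 1(1).

**Step 3: tracking higher moments.** Let $n\ge2$ and $K\ge d^{n+\eta}$. Divide time into windows of $d^{n-1}$ steps, so that each has length at most $w=d^{n-1}h$ and $wd\le\Lambda d^{-\eta}$. Put $\gamma=d/K\le1/d$, and fix a constant $J\ge n$ with
$$d\,(wd)^{J-n+1}\le\gamma.\tag{5}$$

Lazy refreshing alone is not enough, since a moment tensor of order $n+1$ can have squared norm $d^{n+1}$. We therefore also learn a surrogate $\nu$ for the posterior $\pi$ at the start of each window. Define
$$S=I+\mathbb E_\nu[\theta\theta^\top],\qquad R_j=\mathbb E_\pi[\theta^{\otimes(j+1)}]-\mathbb E_\nu[\theta^{\otimes(j+1)}],$$
and view $R_j$ as a $d\times d^j$ matrix.

**Lemma 3.** *With $\widetilde O(K)$ probes in total, one can produce at the start of every window a law $\nu$ on $\{|\theta|\le\sqrt d\}$ such that, except with negligible probability,*
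$$\|S^{-1/2}R_j\|_{\rm F}^2\le8\gamma d^j\qquad\text{for all }n\le j\le J.\tag{6}$$

**Lemma 4.** *Suppose (6) holds at the start of a window. Then $O(d^{n-1})$ probes yield a drift with $|u_t|\le\sqrt d$ and $\mathbb E|u_t-m_t|^2\lesssim\rho_n(K)$ throughout that window, conditionally on the past.*

Summing over the windows proves Theorem 1(2).

**Step 4: constructing hard targets.** Fix $r\ge2$. Assign a sign to each $r$-element subset of $\{1,\dots,d\}$. Let $A$ be the symmetric tensor of order $r$ with these entries, and with zeros wherever an index repeats. Hoeffding's inequality and a net argument show that at least half of the assignments satisfy $\|A\|\le c_r\sqrt d$. Denote this set of tensors by $\mathcal A$.

Let $\chi$ be a smooth, compactly supported function equal to one on $[0,4]$. For a small constant $\beta>0$, define
$$H(x)=\frac{\beta}{r!}\,d^{-(r-1)/2}A[x,\dots,x]\,\chi(|x|^2/d),\qquad \mu_A(d\theta)\propto e^{H(\theta)-50|\theta|^2}d\theta.$$
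The target $q_A$ is $\mu_A$ conditioned on $|\theta|\le\sqrt d$. With $v=1/(t+100)$ and $g\sim\mathcal N(0,I)$, the posterior mean under $\mu_A$ is
$$\widetilde m(t,z)=vz+v\nabla\psi_v(vz),\qquad\psi_v(x)=\log\mathbb E\,e^{H(x+\sqrt v\,g)}.\tag{7}$$

**Lemma 5.** *There is a constant $c_1$, depending only on $r$, such that for small $\beta$, large $d$ and all $A\in\mathcal A$:*

1. *$\big\|d^{(r-1)/2}\nabla^r\psi_v(x)-\beta A\big\|\le c_1\beta^2\sqrt d$ whenever $|x|\le1.5\sqrt d$ and $v\le1/100$.*
2. *Under the target $q_A$, $\mathbb E|m_t-\widetilde m(t,Z_t)|\le e^{-d}$ for all $t$.*

**Step 5: recovering the target from an accurate sampler.** We run the sampler along a tree of paths that branches $O(d)$ ways on each of $r-1$ time scales. If the sampler is too accurate, mixed differences of its drifts at the leaves reveal most of the $\binom dr$ signs of $A$. Yet the entire tree receives only $o(d^r)$ bits from the oracle. Appendix C turns this contradiction into a proof of Theorem 2.

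**Step 6: proof of Corollary 1.** Given $a>0$, put $n=\lceil a\rceil-1$, so that $\rho(d^a)=\rho_n(d^a)$. Use DDPM with probes if $n=0$, Theorem 1(1) if $n=1$, and Theorem 1(2) with $\eta=(a-n)/2$ otherwise. Taking $K=N/\mathrm{polylog}\,d$ and invoking Theorem 2 proves the first claim.

The quantity (1) is the solution $d^a$ of $\rho(d^a)=\varepsilon^2$. Taking $K=d^a\,\mathrm{polylog}\,d$ achieves error $\varepsilon^2$. Conversely, $\rho(N)\ge\varepsilon^2d^a/N$ for $N\le d^a$, so Theorem 2 gives the matching lower bound. ∎

## 5 Discussion

Specifying each transition in advance has a precise price. Explicit samplers can reach every order of convergence, but order $n+1$ pays off only beyond $d^n$ evaluations. Randomizing the query, as the stochastic Runge–Kutta method does, takes a sampler outside the scope of this barrier.

The results have several limits. Algorithm 1 runs in polynomial time, but the higher-order samplers work in continuous time and maintain weights on an exponentially large net. We have not optimized the required score accuracy or the dependence on $\delta$. The lower bound uses finite-precision answers, and it concerns the trajectory rather than the output alone. It also does not cover flow-type transitions, whose density at a point is computed by further queries that depend on that point.

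## Appendix A. Technical lemmas

We use two standard facts about a $p\times k$ standard Gaussian matrix $\Omega$ (Davidson and Szarek, 2001; Halko et al., 2011, Section 10). For $s>0$ and a fixed matrix $M$, each of the following holds with probability at least $1-e^{-s^2/2}$:
$$\sigma_{\min}(\Omega)\ge\sqrt k-\sqrt p-s\ \ (\text{if }p\le k),\qquad\|M\Omega\|\le\|M\|_{\rm F}+\|M\|(\sqrt k+s).\tag{8}$$

### A.1 Proof of Lemma 1

First let $t=t_k>0$. The tensor $\nabla^im$ is the posterior cumulant of order $i+1$, so $\|\nabla^im\|\lesssim d^{(i+1)/2}$ everywhere. By the moment–cumulant formula, the desired vector is a fixed polynomial in the $v_l$ and the vectors $\nabla^{|I|}m(t,Z_t)[(v_l)_{l\in I}]$ for $I\subseteq\{1,\dots,j\}$.

Let $\sigma$ be a high power of $1/d$, and draw a fresh $g\sim\mathcal N(0,I)$ from the seed. Query the $2^j$ points
$$Z_t+\sigma g+\frac{\sigma}{Jd}\sum_{l\in I}v_l.$$
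Suppose $|g|\le d$ and none of these points lies in $\mathcal B=\{z:|\widehat m(t,z)-m(t,z)|>\sigma^{J+1}\}$. Then mixed finite differences give all the required derivatives with error $\sigma\,\mathrm{poly}(d)$.

Each query has the form $Z_t+\sigma g+y$, where $|y|\le\sigma$ and $(Z_t,y)$ is independent of $g$. Apply Cauchy–Schwarz to Gaussian density ratios, first given $(Z_t,y)$ and then given $\theta$:
$$\mathbb P(Z_t+\sigma g+y\in\mathcal B)^2\le e\,\mathbb P(Z_t+\sigma g\in\mathcal B),$$
$$\mathbb P(Z_t+\sigma g\in\mathcal B)^2\le(1-\sigma^4/t^2)^{-d/2}\,\mathbb P(Z_t\in\mathcal B).$$
The last prefactor is at most $2$ when $\sigma^2d\le h$. Markov's inequality gives $\mathbb P(Z_t\in\mathcal B)\le d^{-b}\sigma^{-2J-2}$. Choosing $\sigma$ and then $b$ proves the claim.

For $t=0$, make the same queries with time label $\sigma^2$. The time derivatives of the cumulants are polynomially bounded, so this adds an error $\sigma^2\mathrm{poly}(d)$. Comparing $\sigma g$ with $Z_{\sigma^2}$ replaces the last prefactor by $e^{\sigma^2d}\le2$. ∎

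## Appendix B. Proofs for the upper bounds

### B.1 Proof of Lemma 2

The case $\ell=\ell_*$ is trivial. For $1\le\ell<\ell_*$, put $k=2^\ell$ and drop the index $\ell$. Completing the square gives
$$x^\top G(C)x=\min_y\big\{(x-\Omega y)^\top C(x-\Omega y)+|y|^2\big\}.\tag{9}$$
Hence $G$ is monotone and concave in the semidefinite order, and $0\preceq G(C)\preceq C$. The law of total variance gives $\mathbb E[C_t\mid\mathcal F_s]\preceq C_s$ for $s\le t$, where $\mathcal F_s$ is generated by the seed and the path up to $s$. It follows that $G(C_t)$ is a positive semidefinite matrix supermartingale with trace at most $d$. The same is true for $\ell=0$.

*Operator norm.* Fix $C$ with trace at most $d$. Split $\mathbb R^d$ into the span of the eigenvectors with eigenvalue above $16d/k$ and its complement, indexed by $1$ and $2$. The first space has dimension below $k/16$. By (8), with probability at least $1-2e^{-k/32}$,
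$$\sigma_{\min}(\Omega_1)\ge\sqrt k/2,\qquad\|C_2^{1/2}\Omega_2\|\le9\sqrt d.$$
For a unit vector $x$, take $y=\Omega_1^\dagger x_1$ in (9), or $y=0$ if the first space is trivial. Then $|y|\le2/\sqrt k$, and
$$x^\top G(C)x\le\big(4\sqrt{d/k}+18\sqrt{d/k}\big)^2+4/k\le500\,d/k.$$
For $k\lesssim\log d$, including $\ell=0$, use $\|G(C)\|\le d$ instead. Since $C_t$ is independent of $\Omega$, there is a number $\kappa\lesssim2^{-\ell}d\log d$ such that $\mathbb P(\|G(C_t)\|>\kappa)\le d^{-a-3}$ for each $t$.

*Telescoping.* Write $G^{(i)}=G(C_{s_i})$ and $\Delta_i=G^{(i)}-\mathbb E[G^{(i+1)}\mid\mathcal F_{s_i}]$, so that $0\preceq\Delta_i\preceq G^{(i)}$. Then
$$\mathbb E\|G^{(i+1)}-G^{(i)}\|_{\rm F}^2=\mathbb E\|G^{(i+1)}\|_{\rm F}^2-\mathbb E\|G^{(i)}\|_{\rm F}^2+2\,\mathbb E\langle G^{(i)},\Delta_i\rangle.$$
When $\|G^{(i)}\|\le\kappa$, we have $\langle G^{(i)},\Delta_i\rangle\le\kappa\operatorname{tr}\Delta_i$ and $\|G^{(i)}\|_{\rm F}^2\le\kappa d$. Both quantities are always at most $d^2$. Since $\sum_i\mathbb E\operatorname{tr}\Delta_i\le d$, the sum over $i$ is at most $3\kappa d+O(1)$. ∎

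### B.2 Proof of Lemma 3

Let $\mathcal X$ be a $\xi$-net of the ball with $\log|\mathcal X|\lesssim d\log d$, and let $\bar\theta$ be the point of $\mathcal X$ nearest to $\theta$. Start with $\nu$ uniform on $\mathcal X$, and carry it over from one window to the next. Write $l=\log d$.

*The procedure.* At the start of a window, repeat the following round. For each $n\le j\le J$, draw $\lceil l^2\rceil$ independent tuples $(g_1,\dots,g_j)$ of independent uniform vectors in $\{\pm d^{-1/2}\}^d$. For each tuple, one probe gives a vector $\widehat e$ within $\xi$ of $e=R_j[g_1,\dots,g_j]$.

If $\widehat e^\top S^{-1}\widehat e\le\gamma$ for all tuples, accept $\nu$. Otherwise take a violating tuple and set
$$y=\frac{S^{-1}\widehat e}{(\widehat e^\top S^{-1}\widehat e)^{1/2}},\qquad f(\theta)=\langle y,\theta\rangle\prod_{i\le j}\mathrm{clip}_{[-l,l]}\langle g_i,\theta\rangle,\qquad\alpha=\frac{\sqrt\gamma}{4l^{2J}}.$$
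Replace $\nu$ by the law proportional to $e^{\alpha f}\nu$.

*Accepted laws satisfy (6).* The variable $X=e^\top S^{-1}e$ has mean $d^{-j}\|S^{-1/2}R_j\|_{\rm F}^2$. It is a sum of squares of polynomials of degree $j$ in independent signs. Bonami's inequality $\|p\|_4\le3^{j/2}\|p\|_2$ therefore gives $\mathbb EX^2\le9^j(\mathbb EX)^2$. By Paley–Zygmund, $X\ge\mathbb EX/2$ with probability at least $9^{-J}/4$. If (6) fails, this event produces a violating tuple, so the round accepts with probability $e^{-\Omega(l^2)}$.

*Each update makes progress.* For $|\theta|\le\sqrt d$, Hoeffding's inequality gives $\mathbb P(|\langle g_i,\theta\rangle|>l)\le2e^{-l^2/2}$. By Markov's inequality, except with probability $e^{-\Omega(l^2)}$ per round, clipping acts only on sets of $\pi$- and $\nu$-measure $e^{-\Omega(l^2)}$. In the analysis, stop at the first exception.

We have $y^\top Sy=1$, $|y|\le1$ and $\langle y,\widehat e\rangle>\sqrt\gamma$, and $f$ has a polynomially bounded Lipschitz constant. Hence, for small enough $\xi$,
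$$\mathbb E_\pi f(\bar\theta)-\mathbb E_\nu f\ge\sqrt\gamma/2,\qquad\mathbb E_\nu f^2\le l^{2J},\qquad|\alpha f|\le\sqrt{\gamma d}\le1.$$
Consider the potential $\Phi=-\mathbb E_\pi\log\nu(\bar\theta)\ge0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, an update lowers $\Phi$ by
$$\alpha\,\mathbb E_\pi f(\bar\theta)-\log\mathbb E_\nu e^{\alpha f}\ \ge\ \frac{\alpha\sqrt\gamma}2-\alpha^2l^{2J}=\frac{\gamma}{16\,l^{2J}}.$$

*Counting probes.* While $\nu$ is held fixed, $\Phi$ is a martingale, because it is a posterior expectation of a fixed function. It starts at $\log|\mathcal X|$. The expected number of updates over all windows is therefore at most
$$\bar N=16\,l^{2J}\log|\mathcal X|/\gamma=\widetilde O(K).$$

To obtain a deterministic budget, reset $\nu$ to uniform after every $\lceil2\bar N\rceil$ updates. The same argument and Markov's inequality show that each further reset has conditional probability at most $1/2$. After $\lceil l^2\rceil$ resets, which has negligible probability, stop querying and use zero drift. The number of rounds is at most the number of updates plus the number of windows, so $\widetilde O(K)$ probes suffice. A union bound over the rounds completes the proof. ∎

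### B.3 Proof of Lemma 4

Condition on the seed and on the path up to the start $t$ of the window. Put $x_\tau=Z_{t+\tau}-Z_t$ and $E_\tau(\theta)=e^{\langle\theta,x_\tau\rangle-\tau|\theta|^2/2}$. Let $\mathbb E_0$ denote expectation when $x$ is a Brownian motion. The true law of $x$ has density $L_\tau=\int E_\tau\,d\pi$ with respect to this law.

Let $(\kappa_i,e_i)$ be the eigenpairs of $S$, so that $\kappa_i\ge1$ and $\sum_i\kappa_i\le2d$. Define
$$Y_i^j(\tau)=\int\langle e_i,\theta\rangle\,\theta^{\otimes j}E_\tau(\theta)\,\pi(d\theta).$$
These processes satisfy the linear system
$$dL=\sum_iY_i^0\langle e_i,dx\rangle,\qquad dY_i^j=Y_i^{j+1}[dx].$$
The ratio $Y_i^j/L$ is a moment of the current posterior. For $j\ge1$ it costs $d^{j-1}$ probes. For $j=0$, one probe gives it for all $i$.

*The sampler.* Define $U_i^n$ like $Y_i^n$, with $\nu$ in place of $\pi$. Starting from $\widetilde L_0=1$, evolve
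$$d\widetilde L=\sum_iU_i^0\langle e_i,dx\rangle,\qquad dU_i^j=U_i^{j+1}[dx]\quad(0\le j<n).$$
At every multiple of $p_i^j$, including $0$, reset $U_i^j$ to $\widetilde L$ times the probed value of $Y_i^j/L$. The periods are
$$p_i^0=h,\qquad p_i^1=h\lceil d/\kappa_i\rceil\le3hd/\kappa_i,\qquad p_i^j=hd^j\quad(2\le j<n),$$
and all of them are at most $w$. Level $1$ costs at most $\sum_i(d^{n-2}\kappa_i+1)\le3d^{n-1}$ probes per window. Every other level costs at most $d^{n-1}$. The drift $u$ is the projection of $\sum_iU_i^0e_i/\max\{\widetilde L,\tfrac12\}$ onto the ball of radius $\sqrt d$.

*Error recursion.* Define
$$D_L=\sup_\tau\mathbb E_0(\widetilde L-L)^2,\qquad D^0=\sup_\tau\mathbb E_0\sum_i(U_i^0-Y_i^0)^2,\qquad D_i^j=\sup_\tau\mathbb E_0\|U_i^j-Y_i^j\|_{\rm F}^2.$$
These are finite, since the trackers arise from finitely many stochastic integrals and multiplications by bounded variables.

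If $M$ is a moment and $\widehat M$ is its probed value, the error just after a reset is $(\widetilde L-L)\widehat M+L(\widehat M-M)$. Here $\|\widehat M\|_{\rm F}^2\le2d^{j+1}$, and for $j=0$ this bound holds after summing over $i$. Also $\mathbb E_0L^2\le e^{wd}\le2$. Up to negligible terms, the Itô isometry gives
$$D_L\le wD^0,\qquad D^0\le4dD_L+h\sum_iD_i^1,\qquad D_i^j\le4d^{j+1}D_L+p_i^jD_i^{j+1}\quad(1\le j<n).$$
Unrolling these inequalities and using $wd\le1/2$, we obtain
$$D^0\le(4d+8hd^3)\,wD^0+3\prod_{j=0}^{n-1}(hd^j)\sum_i\frac{D_i^n}{\kappa_i}.\tag{10}$$
The coefficient of $D^0$ on the right tends to zero, because $hd^2\to0$ and $wd\to0$.

For the last sum, expand $\mathbb E_0[E_\tau(\theta)E_\tau(\theta')]=e^{\tau\langle\theta,\theta'\rangle}$ as a power series:
$$\sum_i\frac{D_i^n}{\kappa_i}\le\sum_{k\ge0}\frac{w^k}{k!}\,\|S^{-1/2}R_{n+k}\|_{\rm F}^2\lesssim\gamma d^n.$$
The final inequality uses (6) for $n+k\le J$. For larger $k$ it uses $\|R_j\|_{\rm F}^2\le4d^{j+1}$ and (5). Substituting into (10) gives $D^0\lesssim\rho_n(K)$.

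*Returning to the true law.* We have $m=\sum_iY_i^0e_i/L$. On the event $L_\tau\in[\frac12,2]$,
$$|u-m|\le2\Big(\sum_i(U_i^0-Y_i^0)^2\Big)^{1/2}+2\sqrt d\,|\widetilde L-L|.$$
This event contributes at most $16(D^0+dD_L)\lesssim\rho_n(K)$ to the true mean square error.

Under the true law, $\log L_\tau=\int\langle m,dB\rangle+\frac12\int|m|^2$ with $\int|m|^2\le wd$. The complementary event therefore has probability $e^{-\Omega(d^\eta)}$, and $|u-m|^2\le4d$ on it. ∎

## Appendix C. Proofs for the lower bound

### C.1 Proof of Lemma 5

Write $[f]_k=d^{k/2-1}\sup_x\|\nabla^kf(x)\|$. In this proof, constants $c$ depend only on $r$. Since $\|A\|\le c_r\sqrt d$, we have $[H]_k\le c\beta$ for $0\le k\le r+1$.

The function $\psi$ has bounded derivatives of all orders and solves
$$\partial_v\psi=\tfrac12\Delta\psi+\tfrac12|\nabla\psi|^2,\qquad\psi_0=H.$$
Let $\varphi$ be its derivative along $k\ge1$ fixed unit vectors, and let $\partial_I$ denote differentiation along a subset $I$ of them. Then
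$$\partial_v\varphi=\tfrac12\Delta\varphi+\langle\nabla\psi,\nabla\varphi\rangle+\tfrac12\sum_{\emptyset\ne I\subsetneq\{1,\dots,k\}}\langle\nabla\partial_I\psi,\nabla\partial_{I^c}\psi\rangle.$$

Put $M(v)=\max_{1\le k\le r+1}[\psi_v]_k$. For $k\le r+1$, the last sum is at most $2^kd^{1-k/2}M(v)^2$ in absolute value. The maximum principle gives
$$M(v)\le c\beta+2^{r+1}\int_0^vM(s)^2\,ds.$$
Hence $M\le2c\beta$ on $[0,1]$ when $\beta$ is small. Duhamel's formula and the product rule now yield
$$\big\|\nabla^r\psi_v(x)-\mathbb E\,\nabla^rH(x+\sqrt v\,g)\big\|\le2^r(2c\beta)^2d^{1-r/2}.$$
If $|x|\le1.5\sqrt d$ and $|g|<5\sqrt d$, then $\nabla^rH(x+\sqrt vg)=\beta d^{-(r-1)/2}A$. The remaining values of $g$ have exponentially small probability. This proves the first claim.

For the second claim, note that $\widetilde m-m=\mathbb E_{\mu_A}[(\theta-m)\mathbf 1_{|\theta|>\sqrt d}\mid Z_t]$. Since $|H|\le c\beta d$, Gaussian tail bounds give $\mathbb E_{\mu_A}[|\theta|\mathbf 1_{|\theta|>\sqrt d}]\le e^{-2d}$. Finally, $|m|\le\sqrt d$ and $q_A\le2\mu_A$, so the expected difference is at most $4e^{-2d}\le e^{-d}$. ∎

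### C.2 Proof of Theorem 2

Let $l=\log d$, and choose $n\ge0$ with $d^n\le Nl^2<d^{n+1}$. Set
$$r=n+2,\qquad w_j=\frac{d^j}{Nl^3}\quad(0\le j\le n),$$
so that $w_n\le1/l$. Suppose that a sampler satisfies
$$\mathcal E\le\frac dl\prod_{j=0}^nw_j=\frac{\rho_n(N)}{l^{3n+4}}\tag{11}$$
for every target $q_A$ with $A\in\mathcal A$. We derive a contradiction, which proves the theorem because $\rho_n\ge\rho$.

*The tree.* Draw $A$ uniformly from $\mathcal A$ and $t$ uniformly from $[\Lambda/2,\Lambda]$. The trunk is a true path up to time $t-w_0-\dots-w_n$. It is followed by levels $n,n-1,\dots,0$, where level $j$ lasts for time $w_j$ and offers $4d$ pairs of segments.

- At level $n$, the segments are conditionally independent continuations of the trunk under $Q$.
- At each level $j<n$, the segments are independent Brownian increments. The same segments are attached to every node of the preceding level.

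A leaf is specified by an index $i_j\le4d$ and a sign at each level. The path to any fixed leaf is within $o(1)$ of a true path in total variation. Indeed, replacing the drift by zero on levels $j<n$ costs at most $\frac d2\sum_{j<n}w_j\le w_n$ in KL divergence.

Let $\sqrt{2w_j}\,V_{j,i}$ be the difference between the two displacements in pair $i$ at level $j$. A true continuation has the form $\tau\theta'+W'_\tau$, with $|\theta'|\le\sqrt d$ and $W'$ an independent Brownian motion. Hence there are independent standard Gaussian vectors $g_{j,i}$ with
$$|V_{j,i}-g_{j,i}|\le\sqrt{2w_nd}=o(\sqrt d).\tag{12}$$

*Information in the tree.* Run the sampler along all branches with one common seed. On each segment at level $j$, answer at most $d^j/l^2$ queries. If the sampler asks for more, abandon the leaves below that segment and record zero drift for them.

The total number of answers is at most
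$$N+\sum_{j=0}^n(8d)^{n+1-j}d^j/l^2\lesssim d^{n+1}/l^2,$$
so they occupy $o(d^r)$ bits. The paths also carry information about $A$. This information is at most the expected KL divergence of their law from that of an entirely Brownian tree, which is at most $d\Lambda/2+4d^2w_n=o(d^2)$.

Let $\mathcal V$ consist of the seed, the time $t$, the paths and the answers. Then
$$I(A;\mathcal V)=o(d^r).\tag{13}$$
All recorded drifts can be computed from $\mathcal V$ by replaying the sampler.

*Most leaves are accurate.* On a true path, the expected number of queries in the randomly placed interval of level $j$ is at most $2Nw_j/\Lambda=2d^j/(\Lambda l^3)$. Also $\mathbb E|u_t-m_t|^2\le4\mathcal E/\Lambda$. Combine these bounds with Markov's inequality, (11), Lemma 5(2) and the total variation estimate. With probability $1-o(1)$, a fixed leaf is not abandoned and satisfies
$$|u_t-\widetilde m(t,Z_t)|^2=o\Big(d\prod_jw_j\Big),\qquad|vZ_t|\le v(t+2\sqrt t)\sqrt d\le1.1\sqrt d.\tag{14}$$

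*Mixed differences.* Fix $\mathbf i=(i_0,\dots,i_n)$. The endpoints of its $2^{n+1}$ leaves are the vertices of a parallelepiped with edges $\sqrt{2w_j}\,V_{j,i_j}$. Define
$$T_{\mathbf i}=\frac{d^{(n+1)/2}}{\beta v^r\prod_j\sqrt{2w_j}}\sum_{\text{leaves}}\pm\,(u_t-vZ_t),$$
where each sign is the product of the signs of that leaf.

By (7), the same signed sum of $\widetilde m(t,z)-vz$ equals the average of $v^r\nabla^r\psi_v(vz)$ over the parallelepiped, contracted with its edges. Write $A[V_{\mathbf i}]=A[V_{0,i_0},\dots,V_{n,i_n}]$. With high probability, all the $V_{j,i}$ and $g_{j,i}$ have norm at most $2\sqrt d$. Lemma 5(1) and (14) then show that, with probability $1-o(1)$,
$$|T_{\mathbf i}-A[V_{\mathbf i}]|\le c_2\beta\,d^{r/2},\tag{15}$$
where $c_2$ depends only on $r$. By Markov's inequality, with probability $1-o(1)$ the bound (15) holds for a $1-o(1)$ fraction of all $\mathbf i$.

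*Decoding.* Let $\widehat A\in\mathcal A$ satisfy (15) for as many $\mathbf i$ as possible. This tensor is a function of $\mathcal V$. By (12) and $\|A-\widehat A\|\le2c_r\sqrt d$, with probability $1-o(1)$ we have
$$|(A-\widehat A)[g_{\mathbf i}]|\le3c_2\beta d^{r/2}$$
for a $1-o(1)$ fraction of the indices. For the remaining indices, the left side is $O(d^{r/2})$.

By (8), with high probability $\frac1{4d}\sum_ig_{j,i}g_{j,i}^\top\succeq I/16$ for every $j$. Taking tensor products gives
$$16^{-(n+1)}\|A-\widehat A\|_{\rm F}^2\le(4d)^{-(n+1)}\sum_{\mathbf i}|(A-\widehat A)[g_{\mathbf i}]|^2\le\big(9c_2^2\beta^2+o(1)\big)\,d^r.$$

Each wrong sign contributes $4\,r!$ to $\|A-\widehat A\|_{\rm F}^2$. So for a small enough constant $\beta$, with probability $1-o(1)$, at most a quarter of the $\binom dr$ signs of $\widehat A$ are wrong. A Hamming ball of that radius has at most $2^{0.82\binom dr}$ elements, whereas $|\mathcal A|\ge2^{\binom dr-1}$. Fano's inequality gives $I(A;\mathcal V)\gtrsim d^r$, which contradicts (13). ∎

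## References

- M. S. Akhtar, A. El Gadarri, V. F. Farias and A. D. Jozefiak (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
- W. N. Anderson and G. E. Trapp (1975). Shorted operators II. *SIAM J. Appl. Math.*
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
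- N. Doikov, E. M. Chayti and M. Jaggi (2023). Second-order optimization with lazy Hessians. *ICML*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- M. Hardt and G. N. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- G. Li, Y. Huang, T. Efimov, Y. Wei, Y. Chi and Y. Chen (2024). Accelerating convergence of score-based diffusion models, provably. arXiv:2403.03852.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- D. Pointcheval and J. Stern (2000). Security arguments for digital signatures and blind signatures. *J. Cryptology*.
- J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli (2015). Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*.
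- S. Wang and X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Y. Wu, Y. Chen and Y. Wei (2024). Stochastic Runge–Kutta methods: provable acceleration of diffusion models. arXiv:2410.04760.
- Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
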